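# HORSESHOES FROM CONCAVE DISSIMILARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical multidimensional scaling (MDS) of ordered data tends to draw a horseshoe. Diaconis, Goel and Holmes computed this curve for equally spaced points and the dissimilarity $1-e^{-d}$, and proposed total positivity as a general explanation. We show that concavity is enough. Double center the matrix $\phi(|i-j|)$, of any size $n\ge3$, where $\phi$ is nondecreasing, $\phi(0)=0$ and $\phi(2)>\phi(1)$. The first axis then separates left from right and orders the middle half of the points correctly. If $\phi$ is also concave, the second axis is symmetric, changes sign exactly twice and is U-shaped over an explicit range. Both ranges are sharp. For a fixed continuous concave dissimilarity the picture converges as $n\to\infty$, also for uniformly sampled points, and its tips turn inward unless the dissimilarity is linear. Examples show that the third axis need not have three sign changes and that the tips can form loops.

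**1. Introduction.** When objects with a latent order are mapped to the plane by MDS or principal components, they often fall along a horseshoe. The usual explanation is that measured dissimilarity levels off as true distance grows [Kendall (1970), Mardia, Kent and Bibby (1979), Podani and Miklós (2002), Morton et al. (2017)]. Diaconis, Goel and Holmes (2008), henceforth DGH, made this precise in one case. They placed legislators on a grid, double centered the matrix $1-e^{-|i-j|/n}$ and found its limiting eigenfunctions. They closed by suggesting that total positivity may be why horseshoes are so common.

Their function has two quite different features. It is concave, and the similarity $e^{-|x-y|}$ is totally positive. The second feature is fragile. It requires a log-concave similarity, so it is already lost by averaging $e^{-d}$ and $e^{-2d}$. Concavity survives averaging and composition, and it is exactly what a simple model of presence–absence data produces. We ask whether concavity alone forces a horseshoe.

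For equally spaced points it does, in the sense of Theorems 3.1 and 3.2, at every sample size. The result covers $\min(d,h)$ for $h>1$, $d^\alpha$ for $0<\alpha\le1$, $\log(1+d)$, $1-e^{-\theta d}$ and all their mixtures. The mechanism differs from oscillation theory, which controls all eigenvectors at once. Under concavity the familiar pattern of sign changes holds for two axes and can fail for the third.

The closest rigorous results use other hypotheses. For the exponential matrix, see also de Leeuw (2007). Schriever (1983) treats correspondence analysis under total positivity, for which Karlin (1968) is the standard reference. Atkins, Boman and Hendrickson (1998) show that the Fiedler vector of a Robinson similarity matrix is monotone; the first MDS axis generally is not. Recanati, Kerdreux and d'Aspremont (2018) prove a two-dimensional result for monotone circulant matrices and discuss solvable Toeplitz examples. Parity of Toeplitz eigenvectors is studied by Delsarte and Genin (1984) and Trench (1993). For nonlocal Dirichlet problems on an interval, Kwaśnicki and Wszoła (2026) prove simplicity of eigenvalues for a class of complete Bernstein symbols, and Zhang (2026) studies zeros for the fractional Laplacian. Those symbols are monotone, while ours may oscillate. Kulczycki and Kuznetsov (2009) found an interior maximum, analogous to our inward tips, in the ice-fishing problem. We know of no earlier theorem on the MDS axes of a general monotone or concave dissimilarity.

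Our proofs adapt the method of moving planes [Gidas, Ni and Nirenberg (1979); for integral equations, Chen, Li and Ou (2006)], together with a deformation argument in the spirit of Jerison and Nadirashvili (2000). The difficulty is that reflecting the second eigenvector leaves source terms of both signs. Concavity lets us replace these terms by their partial sums, which turn out to be nonnegative.

Section 2 gives the model, Section 3 states the theorems and Section 4 shows where they stop. The main proofs are in the Appendix.

1.1. *Notation.* Let $n\ge3$ and $a=(n-1)/2$, and label the points by $I=\{-a,-a+1,\dots,a\}$. Call $\phi$ *admissible* if it is nondecreasing, $\phi(0)=0$ and $\phi(2)>\phi(1)$. For concave $\phi$ the last condition excludes only the case in which all pairs are equally dissimilar. Put

$$P(x,y)=\phi(|x-y|),\qquad S=-HPH,\qquad H=\mathrm{Id}-\tfrac1n\mathbf 1\mathbf 1^T.$$

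As in Section 3 of DGH, $P$ plays the part of the matrix of squared distances. We omit the customary factor $1/2$. Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $S$ on vectors with sum zero, and let $f,g$ be unit eigenvectors for $\lambda_1,\lambda_2$. The MDS plot is $x\mapsto(\sqrt{\lambda_1}f(x),\sqrt{\lambda_2}g(x))$.

**2. A model with two cut-points.** In the voting model of DGH, one cut-point separates the yeas from the nays. Suppose instead that a bill is supported by an interval of legislators, so that both extremes may oppose it. This is the structure of Coombs's (1964) parallelogram data. It also describes a species present along part of a gradient, or a type of artifact in use for a limited period.

Number the legislators $1,\dots,n$. For each of $m$ independent bills, draw a length $R$ from a fixed distribution on $\{1,\dots,n-1\}$. Independently draw $C$ uniformly from $\{-n+1,\dots,n\}$. Legislator $i$ votes yea if $C\le i<C+R$.

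PROPOSITION 2.1. *Legislators $i$ and $j$ disagree with probability $\phi(|i-j|)$, where $\phi(d)=n^{-1}E\min(d,R)$. Up to a positive factor, the functions so obtained are exactly the nonzero concave nondecreasing functions on $\{0,\dots,n-1\}$ that vanish at $0$.*

PROOF. Given $R$, exactly $2\min(|i-j|,R)$ of the $2n$ values of $C$ separate $i$ from $j$. Conversely, put $s_k=\phi(k)-\phi(k-1)$ for $1\le k<n$ and $s_n=0$. The classical decomposition $\phi(d)=\sum_{k<n}(s_k-s_{k+1})\min(d,k)$ has nonnegative coefficients. $\square$

Let $V$ be the matrix of votes, coded $\pm1/2$, and let $\hat d$ be the matrix of disagreement frequencies. Then $-H\hat dH=(2/m)HVV^TH$. Thus $S$ describes the limit, as $m\to\infty$, of principal components analysis of the votes. The function $\phi$ is admissible unless $R\equiv1$. It remains concave and admissible under the further transformation $1-e^{-\phi}$ used by DGH.

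**3. Analysis of the model.**

3.1. *The first two axes.* Monotonicity alone controls the first axis.

THEOREM 3.1. *Let $\phi$ be admissible. Then $\lambda_1$ is positive and simple, and $f$ is odd. With a suitable sign, $f(x)>0$ for $x>0$, and*

$$f(x)<f(y)\qquad\text{whenever }0\le x<y\le a\text{ and }x+y<a+1.\tag{3.1}$$

In particular, $f$ is strictly increasing on $|x|<a/2+1$, which contains more than half of the points. Counting the pairs excluded from (3.1) shows that $f$ ties or reverses fewer than a quarter of all pairs.

Our main result concerns the second axis.

THEOREM 3.2. *Let $\phi$ be admissible and concave. Then $\lambda_2$ is positive and simple, and $g$ is even. With a suitable sign, $g(a)>0$ and there is a point $z\ge1$ of $I$ such that*

$$g(x)<0\ \text{ for }|x|<z,\qquad g(z)\ge0,\qquad g(x)>0\ \text{ for }z<|x|\le a.$$

*Moreover,*

$$g(x)<g(y)\qquad\text{whenever }0\le x<y\le a\text{ and }x+y\le a+z.\tag{3.2}$$

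These two theorems are what we mean by a horseshoe. The plot is symmetric about the vertical axis. Read in latent order, it runs from the upper left to the lower left, then to the lower right and the upper right. Its middle half is the graph of a function that decreases and then increases. Each arm keeps rising at least halfway from $z$ to its last point, and never returns to the horizontal axis.

3.2. *Twin horseshoes.* DGH model two parties by the block matrix

$$\tilde P=\begin{pmatrix}P&\rho\mathbf 1\mathbf 1^T\\ \rho\mathbf 1\mathbf 1^T&P\end{pmatrix},$$

with exponential $P$ and $\rho=1$. Their picture needs only monotonicity.

COROLLARY 3.1. *Let $\phi$ be admissible and $\rho\ge\phi(n-1)$. The top eigenvalue of the double centered matrix $-\tilde P$ is simple. Its eigenvector is $(u,-u)$, with $u$ even, positive and strictly decreasing in $|x|$. The next eigenvalue is $\lambda_1$, and its eigenspace is spanned by $(f,0)$ and $(0,f)$. The three-dimensional plot therefore consists of two polygonal arcs without self-intersections, lying in perpendicular planes.*

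PROOF. The matrix $B=\rho\mathbf 1\mathbf 1^T-P$ is nonnegative and irreducible. The centered matrix acts as $B$ on vectors $(v,-v)$, and as $S$ on vectors $(v,v)$ with sum zero. On odd vectors $B$ agrees with $S$. Hence its Perron root exceeds $\lambda_1$, and its Perron vector is even by uniqueness. By Lemma A.3 below, an even eigenvector of $B$ with eigenvalue at least $\lambda_1$ has constant sign and modulus strictly decreasing in $|x|$. It must therefore be the Perron vector. Theorem 3.1 gives the rest. $\square$

3.3. *Large samples and the tips.* Let $\Phi$ be continuous, concave and nondecreasing on $[0,1]$, with $\Phi(0)=0<\Phi(1)$. Let $\mathcal S$ be the operator with kernel $-\Phi(|x-y|)$, compressed to the functions of mean zero in $L^2[-\frac12,\frac12]$. Write $\Lambda_1\ge\Lambda_2\ge\cdots$ for its eigenvalues and $F,G$ for its first two unit eigenfunctions.

THEOREM 3.3. *For such $\Phi$ the following hold, with suitable choices of sign.*

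1. *$\Lambda_1>\Lambda_2>\Lambda_3$ and $\Lambda_2\ge\Lambda_1/4$.*
2. *$F$ is odd and positive on $(0,\frac12]$. The function $G$ is even, $G(\frac12)>0$, and for some $\zeta\in(0,\frac12)$ it is negative exactly on $(-\zeta,\zeta)$. For $0\le x<y\le\frac12$, we have $F(x)\le F(y)$ if $x+y\le\frac12$, and $G(x)\le G(y)$ if $x+y\le\frac12+\zeta$.*
3. *Unless $\Phi$ is linear, $F(\frac12-r)>F(\frac12)$ for all small $r>0$.*
4. *Let $\hat P_n$ be symmetric $n\times n$ matrices with $\max_{i,j}|\hat P_n(i,j)-\Phi(|i-j|/n)|\to0$. The first two eigenvectors of $-H\hat P_nH$, scaled to mean square one and viewed as step functions, converge uniformly to $F$ and $G$.*

For linear $\Phi$, $F(x)=\sqrt2\sin\pi x$ and $\Lambda_2=\Lambda_1/4$. Part 1 says that the vertical standard deviation of the limiting plot is always at least half the horizontal one. Part 3 shows that the inward turn of the function $\sin(3.67x)$ found by DGH is a general effect: the most extreme objects do not get the most extreme scores. By the Glivenko–Cantelli theorem, part 4 applies almost surely to $\Phi(|l_i-l_j|)$ when $l_1\le\dots\le l_n$ is a sorted uniform sample.

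**4. Where the horseshoe stops.** Four examples mark the limits of Theorems 3.1 and 3.2.

EXAMPLE 4.1 (*The ranges are sharp*). Take $\phi(d)=\min(d,2)$. Then $f(x)$ is proportional to $\sin(\pi x/(a+1))$, so $f(x)\ge f(y)$ for all $0\le x<y\le a$ with $x+y\ge a+1$. Likewise, $g(x)\ge g(y)$ for all such pairs with $x+y>a+z$; see Remark A.1.

EXAMPLE 4.2 (*Concavity cannot be dropped*). Take $n=5$ and $(\phi(0),\dots,\phi(4))=(0,0,0,1,1)$. The odd eigenvectors have eigenvalues $(1\pm\sqrt5)/2$ and the even ones have $(1\pm\sqrt{21})/10$. The second eigenvector is

$$(1,-t,2t-2,-t,1),\qquad t=(3+\sqrt{21})/6>1.$$

It has four sign changes, so the plot is a W. This persists for the admissible function $\phi(d)+\varepsilon d$ when $\varepsilon>0$ is small.

EXAMPLE 4.3 (*The third axis need not look cubic*). Take $n=5$ and $\phi(d)=\min(d,3)$. The eigenvalues are

$$\frac{5+\sqrt{17}}2>2>\frac35>\frac{5-\sqrt{17}}2.$$

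The second eigenvector is $(2,-1,-2,-1,2)$. The third is $(1,-4,6,-4,1)$, which is even and has four sign changes.

EXAMPLE 4.4 (*The tips can loop*). Take $\phi(d)=\min(d,2)+\varepsilon d$ with $\varepsilon=\pi^2/(4n^2)$. We show that for large $n$ the polygon through the plotted points crosses itself.

Index the points by $1,\dots,n$. Let $T$ be the adjacency matrix of the path and let $D(i,j)=|i-j|$. Taking second differences shows that $-HDH$ is twice the pseudoinverse of the path Laplacian. Its eigenvectors and eigenvalues are therefore

$$c_k(i)=\cos\frac{k\pi(i-1/2)}n,\qquad \frac1{2\sin^2(k\pi/2n)},\qquad 1\le k<n.\tag{4.1}$$

Now $S=2H+HTH-\varepsilon HDH$, where $\|T\|\le2$ and $\|(T-2)c_k\|_2=O(1)$ for fixed $k$. By the min–max principle, $\lambda_k-2\to\tau_k:=2+1/(2k^2)$. These limits are distinct, so suitably scaled eigenvectors $v_k$ satisfy $\|v_k-c_k\|_2=o(\sqrt n)$.

The entries of $\varepsilon D$ are $O(1/n)$, so the eigenvalue equation gives

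$$(\lambda_k-2-T)v_k=(\tau_k-2)c_k+o(1)$$

uniformly in $i$. For $\tau>2$, the inverse of $\tau-T$ has norm at most $1/(\tau-2)$ on $\ell^\infty$. Substitution therefore yields, uniformly,

$$v_k(i)=c_k(i)-\rho_k^{\,i}-(-1)^k\rho_k^{\,n+1-i}+o(1),\qquad \rho_k+\rho_k^{-1}=\tau_k,\quad \rho_k<1.$$

Here $\rho_1=1/2$ and $\rho_2=(17-\sqrt{33})/16$. The points $(v_1(i),v_2(i))$ with $n/100\le i\le n/2$ approach the arc of $Y=2X^2-1$ over $0\le X\le\cos(\pi/100)$. The points with $i=3,4,5$ approach, to three decimals,

$$(0.875,0.652),\qquad(0.938,0.755),\qquad(0.969,0.828).$$

The first lies above the parabola and the last lies below it. These two parts of the polygon must therefore meet for large $n$.

**Summary.** For equally spaced data, an admissible dissimilarity gives a left–right first axis, and concavity adds the second axis of a horseshoe. In this setting the traditional explanation, that dissimilarities level off, can be made a theorem without total positivity. The horseshoe need not be a simple curve near its tips. We have not treated populations whose limiting density is nonuniform.

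## APPENDIX: PROOFS FOR SECTION 3

We take $\phi$ to be admissible, defined on all nonnegative integers and eventually constant. This loses nothing, since a constant extension preserves monotonicity and concavity. Write $s_j=\phi(j)-\phi(j-1)$.

Vectors on $I$ are extended by zero to $a+\mathbb Z$. On this whole lattice set

$$Ku(x)=-\sum_y\phi(|x-y|)u(y).$$

A nonzero vector with sum zero is an eigenvector of $S$ exactly when

$$Ku=\lambda u+c\quad\text{on }I\tag{A.1}$$

for some constant $c$. Since $S$ commutes with reflection, it has a basis of even and odd eigenvectors [Cantoni and Butler (1976)].

For $r\in\{\frac12,1,\frac32,\dots\}$, let $J_r$ be the set of positive numbers among $r,r-1,\dots$. Let $A_r$ be the matrix indexed by $J_r$ with entries

$$\kappa(x,y)=\phi(x+y)-\phi(|x-y|),$$

and let $\mu_r$ be its largest eigenvalue. On odd vectors, $S$ acts as $A_a$.

LEMMA A.1. *$A_r$ is nonnegative and irreducible, and $\mu_r$ is strictly increasing in $r$.*

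PROOF. We have $\kappa\ge0$ and $\kappa(x,x+1)\ge\phi(2)-\phi(1)>0$. Also $\kappa(x+\frac12,y+\frac12)\ge\kappa(x,y)$, so a principal submatrix of $A_{r+1/2}$ dominates $A_r$ entrywise. If $r$ is an integer, that submatrix is proper. Otherwise the inequality is strict at $x=y=\frac12$. Apply the Perron–Frobenius theorem. $\square$

The next lemma compares a solution of (A.1) with its mirror image.

LEMMA A.2. *Let $u$ satisfy* (A.1), *not necessarily with sum zero. Let $p<q$ be points of $I$, and put*

$$t=\frac{p+q}2,\quad r=\frac{q-p}2,\quad w(x)=u(t+x)-u(t-x),\quad e_j=u(q+j)-u(p-j).$$

*Then on $J_r$,*

$$(\lambda-A_r)w=b,\qquad b(x)=\sum_{j\ge1}\kappa(x,r+j)e_j.\tag{A.2}$$

1. *If $\lambda\ge\mu_r$, $b\ge0$ and $b\ne0$, then $u(x)<u(y)$ for all $p\le x<y\le q$ with $x+y=p+q$.*
2. *Let $\phi$ be concave and $E_j=e_1+\dots+e_j$. If all $E_j\ge0$, then $b\ge0$ and*
$$b(r)=\sum_{j\ge1}(s_{j+1}-s_{2r+j+1})E_j.\tag{A.3}$$
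*If all $E_j>0$, then $b(r)>0$.*

PROOF. Subtracting (A.1) at $t-x$ from (A.1) at $t+x$ gives $Kw=\lambda w$ on $J_r$. As $w$ is odd, $Kw(x)=\sum_{y>0}\kappa(x,y)w(y)$. Since $w(r+j)=e_j$, this is (A.2).

In part 1, pairing (A.2) with the Perron vector of $A_r$ shows that $\lambda\ne\mu_r$. Thus $(\lambda-A_r)^{-1}=\sum_{k\ge0}\lambda^{-k-1}A_r^k$ has positive entries, and $w>0$ on $J_r$.

In part 2, concavity makes $\kappa(x,y)=\phi(y+x)-\phi(y-x)$ nonincreasing in $y\ge x$, and it vanishes for large $y$. Summation by parts gives

$$b(x)=\sum_{j\ge1}\bigl[\kappa(x,r+j)-\kappa(x,r+j+1)\bigr]E_j,$$

with nonnegative weights. At $x=r$ they are the weights in (A.3), and their sum is $\kappa(r,r+1)>0$. $\square$

LEMMA A.3. *If $u\ne0$ is even and satisfies* (A.1) *with $\lambda>\mu_{a-1/2}$, then $u$ has strict constant sign on $I$, and $|u|$ is strictly decreasing in $|x|$.*

PROOF. We may assume $u(a)\le0$. Use Lemma A.2 with $p=1-a$ and $q=a$. Then $w(x)=u(x+\frac12)-u(x-\frac12)$, $e_1=-u(a)$, and the other $e_j$ vanish. If $u(a)=0$, then (A.2) gives $w=0$ and hence $u=0$. So $u(a)<0$, and part 1 gives $w>0$ on $J_{a-1/2}$. Thus $u$ increases strictly on $0\le x\le a$ to a negative value. $\square$

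PROOF OF THEOREM 3.1. By Lemma A.3, every even eigenvector with sum zero has eigenvalue at most $\mu_{a-1/2}<\mu_a$. Hence $\lambda_1=\mu_a>0$ is simple, and $f$ is the odd extension of the Perron vector of $A_a$.

For (3.1) we may assume $x>0$. Let $p\in\{\frac12,1\}$ be the smallest positive point of $I$ and let $q=x+y-p$. Since $q<a+1$, we have $q\in I$. Then $e_j=f(q+j)+f(j-p)\ge0$. If $p=\frac12$, then $e_1\ge f(\frac12)>0$. If $p=1$, then $x+y\le a$ and $e_1=f(x+y)>0$. Since $r<a$, Lemma A.2(1) applies. $\square$

From here on $\phi$ is concave. We first show that $\lambda_2$ is large enough for reflections within one half of $I$.

LEMMA A.4. *If $2r+1\le\lfloor n/2\rfloor$, then $\lambda_2\ge\mu_r$.*

PROOF. Extend the Perron vector of $A_r$ to an odd vector on $2r+1$ consecutive points, and translate it into the positive half of $I$. Call the result $v$, and put $\check v(x)=v(-x)$. Since $v$ has sum zero and its negative entries precede its positive ones,

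$$v=\sum_{i>0}c_i(1_{\{i+1\}}-1_{\{i\}})\qquad\text{with }c_i\ge0.$$

By concavity,

$$\langle\check v,Kv\rangle=-\sum_{i,j}c_ic_j\bigl[\phi(i+j+2)-2\phi(i+j+1)+\phi(i+j)\bigr]\ge0.$$

Thus $v+\check v$ has Rayleigh quotient at least $\mu_r$. It has sum zero and, being even, is orthogonal to $f$. $\square$

Let $\mathcal C$ be the set of even unit vectors $u$ with sum zero for which $\min(u,0)$ is nondecreasing on $x\ge0$. This set is closed. For $u\in\mathcal C$, let $z$ be the first nonnegative point with $u(z)\ge0$. Then $1\le z\le a$, and $u$ is negative exactly on $|x|<z$.

LEMMA A.5. *If $u\in\mathcal C$ and $u(a)>0$, then $Ku(a+1)\ge0>\sum_{x\in I}Ku(x)$.*

PROOF. If $\psi$ is even and nondecreasing in $|y|$, then

$$\sum_y\psi(y)u(y)=\sum_y[\psi(y)-\psi(z-1)]u(y)\ge[\psi(a)-\psi(a-1)]u(a),$$

because every term of the middle sum is nonnegative. For the first inequality of the lemma, take $\psi(y)=-\frac12[\phi(a+1-y)+\phi(a+1+y)]$, which is even and convex. For the second, take $\psi(y)=\sum_{x\in I}\phi(|x-y|)$. For $0\le y<a$, its increment is $\phi(a+y+1)-\phi(a-y)\ge0$, and this is positive at $y=a-1$. $\square$

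The central step is that, for an eigenvector, the weak inequalities defining $\mathcal C$ imply strict ones.

LEMMA A.6. *Let $n\ge4$ and $s_2>s_{n-1}$. If $g\in\mathcal C$ is an eigenvector for $\lambda_2$, then $g(a)>0$ and* (3.2) *holds.*

PROOF. By Lemma A.4, the condition $\lambda_2\ge\mu_r$ in Lemma A.2 holds whenever $0<p<q\le a$.

*Step 1: $q=a$ and $1\le p\le z$, with $p<a$.* Here $e_j=-g(p-j)$. This sequence begins with positive terms and is nonpositive afterward. Its total is

$$-\sum_{x<p}g(x)=\sum_{x\ge p}g(x)=-\frac12\sum_{|x|<p}g(x)>0.$$

Hence all $E_j>0$, and Lemma A.2 applies. If $z<a$, the choice $p=z$ gives $g(a)>g(z)\ge0$. If $z=a$, then $g(a)>0$ because $g$ sums to zero.

*Step 2: the minimum is attained only at the central point or points.* Let $q$ be the largest point at which $g$ is minimal. Then $g$ is constant on $[-q,q]$. Suppose $q\ge1$ and take $p=1-q$. We have $w=0$ on $J_r$, so $b=0$ by (A.2). But $E_j=g(q+j)-g(q)>0$ for all $j$, so $b(r)>0$. This is a contradiction. In particular, (3.2) holds when $x=0$.

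*Step 3: $p$ is the smallest positive point of $I$, and $p<q<a$.* The numbers $\gamma_i=g(i-p)$, $i\ge1$, list the values of $g$ at the nonnegative lattice points. Put

$$\Gamma_j=\gamma_1+\dots+\gamma_j,\qquad \sigma_j=\Gamma_j/j.$$

The sequence $\Gamma_j$ first decreases from zero and is then nondecreasing. Its final value is $0$ for even $n$ and $g(0)/2$ for odd $n$. Hence $\Gamma_j\le0$. Since $g(a)>0$, this inequality is strict when $j-p<a$.

We claim that $\gamma_{j+1}\ge\sigma_j$, strictly when $j-p<a$. If $\gamma_{j+1}\ge0$, this follows from the sign of $\Gamma_j$. Otherwise $\gamma_1<\gamma_2\le\dots\le\gamma_{j+1}$, by Step 2 and the definition of $\mathcal C$, and the claim follows again. Thus $\sigma_j$ is nondecreasing. For the integer $k=p+q$ we have $k-p<a$, so $\sigma_{k+1}>\sigma_k$.

Now $e_j=\gamma_{k+j}-\gamma_j$, and therefore

$$E_j=\Gamma_{k+j}-\Gamma_k-\Gamma_j=k(\sigma_{k+j}-\sigma_k)+j(\sigma_{k+j}-\sigma_j)>0.$$

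Again Lemma A.2 applies.

*Step 4: $n$ is even, $p=\frac12$ and $q=a$.* Now $E_j=-\Gamma_j$ is positive for $1\le j<n/2$ and zero afterward, and $2r+1=n/2$. If $b(r)=0$, the terms $j=1$ and $j=n/2-1$ of (A.3) give $s_2=s_{n/2+1}$ and $s_{n/2}=s_{n-1}$. The slopes are nonincreasing, so $s_2=s_{n-1}$, contrary to hypothesis. Lemma A.2 applies here too.

Finally, take $0<x<y\le a$ with $x+y\le a+z$. Move $x$ down and $y$ up in unit steps until the lower point is the smallest positive point or the upper point is $a$. In the latter case the lower point is $x+y-a\le z$. The resulting pair $(p,q)$ falls under Step 1, 3 or 4. Hence $g(x)<g(y)$. $\square$

PROOF OF THEOREM 3.2. We use induction on $n$, for all concave admissible $\phi$ at once. For $n=3$, $g$ is proportional to $(1,-2,1)$ and $\lambda_2=(4\phi(1)-\phi(2))/3>0$. Let $n\ge4$. Lemma A.4 gives $\lambda_2\ge\phi(1)>0$.

*Simplicity.* We pass to a smaller Toeplitz section, as in Delsarte and Genin (1984). We know $\lambda_1>\lambda_2$. Suppose $\lambda_2=\lambda_3$. Then some eigenvector $u$ for $\lambda_2$ vanishes at the last point. By (A.1), it is also an eigenvector of the problem on the first $n-1$ points. Cauchy interlacing shows that its eigenvalue is the second one of that problem.

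By induction, after recentering and scaling, $u$ satisfies the hypotheses of Lemma A.5 on $n-1$ points. The constant $c$ in (A.1) is the mean of $Ku$ over those points, so $c<0$. But (A.1) at the last point says that $c$ is the value of $Ku$ there, so $c\ge0$. Hence $\lambda_2$ is simple.

*Shape.* If $s_2=s_{n-1}$, then $S=-s_2HDH+(s_1-s_2)H$. By (4.1), $g(x)$ is proportional to $-\cos(2\pi x/n)$, and all the assertions hold.

Otherwise consider

$$\phi_\alpha(d)=(1-\alpha)\min(d,n-1)+\alpha\phi(d),\qquad0\le\alpha\le1.$$

Each $\phi_\alpha$ is concave and admissible, so its second eigenvalue is simple. We may choose unit eigenvectors $g_\alpha$ continuously, with $g_0\in\mathcal C$ the cosine above. Each is even or odd, so by continuity all are even.

The set of $\alpha$ with $g_\alpha\in\mathcal C$ is closed and contains $0$. For such an $\alpha$, (3.2) holds, by Lemma A.6 if $\alpha>0$ and directly if $\alpha=0$. It implies that $g_\alpha$ is strictly increasing on $0\le x\le z$ and that $g_\alpha(y)>g_\alpha(z)\ge0$ for $z<y\le a$. Every nearby even unit vector with sum zero is again increasing up to $z$ and positive beyond, and so lies in $\mathcal C$. The set is therefore also open, and it contains $1$. Lemma A.6 at $\alpha=1$ completes the proof. $\square$

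REMARK A.1. For $\phi(d)=\min(d,2)$ we have $\kappa(x,y)=0$ when $y\ge x+2$. Given $0\le x<y\le a$ with $x+y>a+z$, take $q=a$ and $p=x+y-a>z$. Only $e_1=-g(p-1)\le0$ contributes to (A.2), so $b\le0$. Lemmas A.1 and A.4 give $\lambda_2>\mu_r$. Hence $w\le0$ and $g(y)\le g(x)$, as stated in Example 4.1.

PROOF OF THEOREM 3.3. For large $n$, the function $\phi(d)=\Phi(\min(d/n,1))$ is concave and admissible. Write $\lambda_j(k)$ for its eigenvalues on $k$ points. Write $\Lambda_j(\ell)$ for the eigenvalues of the continuous problem on $[-\ell/2,\ell/2]$. For functions on an interval, $K$ and $\kappa$ denote the continuous analogues built from $\Phi$.

*Compactness.* Suppose $k/n\to\ell\in(0,1]$, and regard vectors as step functions on an interval of length $\ell$. The centered kernels converge uniformly. Thus $n^{-1}S$ converges in operator norm, and $\lambda_j(k)/n\to\Lambda_j(\ell)$. Since $\kappa$ is nonnegative and nonzero, Lemma A.4 gives

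$$\Lambda_2(\ell)\ge\Lambda_1(\ell/2)>0.\tag{A.4}$$

For $j=1,2$, multiply the unit eigenvectors by $\sqrt n$. The eigenvalue equation puts them within $o(1)$, uniformly, of a bounded equicontinuous family. So every subsequence has a further subsequence converging uniformly to a unit eigenfunction $U$ for $\Lambda_j(\ell)$.

*Every such limit has $U(\ell/2)>0$.* For $j=1$, $U$ is odd and nonnegative on $[0,\ell/2]$, and

$$\Lambda_1(\ell)U(x)=\int_0^{\ell/2}\kappa(x,y)U(y)\,dy.$$

Since $\kappa(x,x)>0$ for $x>0$, the zero set of $U$ is both open and closed in $(0,\ell/2]$. It is therefore empty.

For $j=2$, $U$ is even with mean zero, $\min(U,0)$ is nondecreasing on $x\ge0$, and $KU=\Lambda_2(\ell)U+c$. Let $[-h,h]$ be the smallest interval containing its support. If $U(\ell/2)=0$, then $U(h)=0$. The argument of Lemma A.5 gives

$$KU(h)=-\frac12\int_{-h}^h[\Phi(h-y)+\Phi(h+y)]U(y)\,dy\ge0.$$

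Also $2hc=-\int\psi U$, where $\psi(y)=\int_{-h}^h\Phi(|x-y|)\,dx$. The derivative $\psi'(y)=\Phi(h+y)-\Phi(h-y)$ is nonnegative on $[0,h]$ and positive near $h$. Since $U$ takes positive values arbitrarily near $h$, the same argument gives $c<0$. Hence $U(h)>0$, a contradiction.

*The eigenvalues grow at a positive rate.* Fix $j\in\{1,2\}$. Let $v$ and $u$ be the unit $j$th eigenvectors on $k$ points and on the first $k-1$ of them. Let $x_*$ be the last point, and put $\beta=Ku(x_*)-c$, where $c$ is the constant in (A.1) for $u$. Symmetry of $K$ gives

$$[\lambda_j(k)-\lambda_j(k-1)]\langle u,v\rangle=\beta v(x_*).$$

The bracket is nonnegative by interlacing, so it is at least $|\beta v(x_*)|$. Along subsequences with $k/n\to\ell$, the product $\beta v(x_*)$ tends to $\Lambda_j(\ell)U(\ell/2)\tilde U(\ell/2)>0$, for two limits $U,\tilde U$ as above. Consequently there is $\eta>0$ such that $\lambda_j(k)-\lambda_j(k-1)\ge\eta$ for all large $n$ and all $n/2\le k\le n$. Summing gives

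$$\Lambda_j(1)-\Lambda_j(1-\varepsilon)\ge\eta\varepsilon,\qquad0<\varepsilon<\tfrac12.\tag{A.5}$$

*Part 1.* Take first $j=1$ and then $j=2$, and suppose $\Lambda_j=\Lambda_{j+1}$. Some continuous unit eigenfunction $w$ for $\Lambda_j$ then vanishes at $\frac12$. Let $\Pi$ be the orthogonal projection onto functions of mean zero supported in $[-\frac12,\frac12-\varepsilon]$. Then $\|w-\Pi w\|^2=o(\varepsilon)$.

Put $Q(u,v)=\langle u,(\mathcal S-\Lambda_j)v\rangle$. Since $Q(w,\cdot)=0$, we have $Q(\Pi w,\Pi w)=o(\varepsilon)$. For $j=2$ we also have

$$Q(\Pi F,\Pi F)\to\Lambda_1-\Lambda_2>0,\qquad Q(\Pi F,\Pi w)=o(\sqrt\varepsilon).$$

Apply the min–max principle to $\Pi w$ when $j=1$, and to the span of $\Pi F$ and $\Pi w$ when $j=2$. It gives $\Lambda_j(1-\varepsilon)\ge\Lambda_j-o(\varepsilon)$, contradicting (A.5).

Next, concavity gives $\kappa(x/2,y/2)\ge\kappa(x,y)/2$. The trial function $F(2x)$ then shows that $\Lambda_1(\frac12)\ge\Lambda_1/4$. Now use (A.4).

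*Parts 2 and 4.* By simplicity, the limits $U$ with $\ell=1$ are $F$ and $G$. This gives the assertions about parity and sign. Uniform convergence gives $\liminf z/n\ge\zeta$, so (3.1) and (3.2) yield the stated inequalities, with the boundary cases following by continuity. The compactness argument used only uniform convergence of the kernels and positivity of the limiting eigenvalues. Together with simplicity, it proves part 4.

*Part 3.* We have

$$\Lambda_1\bigl[F(\tfrac12-r)-F(\tfrac12)\bigr]=\int_0^{1/2}\bigl[\kappa(\tfrac12-r,y)-\kappa(\tfrac12,y)\bigr]F(y)\,dy.$$

The bracket under the integral is at most $2\Phi(r)$ in modulus, so the range $y>\frac12-r$ contributes $o(r)$. For $y\le\frac12-r$ it equals

$$\bigl[\Phi(\tfrac12-y)-\Phi(\tfrac12-y-r)\bigr]-\bigl[\Phi(\tfrac12+y)-\Phi(\tfrac12+y-r)\bigr]\ge0.$$

By Fatou's lemma,

$$\liminf_{r\downarrow0}\frac{F(\frac12-r)-F(\frac12)}r\ge\frac1{\Lambda_1}\int_0^{1/2}\bigl[\Phi'(\tfrac12-y)-\Phi'(\tfrac12+y)\bigr]F(y)\,dy.$$

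The integrand is nonnegative. If $\Phi$ is not linear, it is positive for almost every $y$ near $\frac12$. $\square$
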